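# Sampling Noise in Local-to-Zero Intervals: Sharp Coverage Bounds for Monotone Refit Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local-to-zero interval for a plausibly exogenous instrument is exact, on average over a correct prior, when the prior is local and when it dominates the sampling noise. We determine what it guarantees in between, and at a fixed violation. If the refit map is monotone and the violation lies at prior quantile $u$ or $1-u$, with $\alpha<u\le 1/2$, the asymptotic miss probability is at most $\alpha/(2u)$. The bound is sharp. Worst-case coverage under a correct prior is exactly $1-2\alpha-\alpha\log\{1/(2\alpha)\}$, or 78.5% at nominal 95%. The probit average interaction effect comes arbitrarily close to 80.0% with an affine refit map. The proof rests on a two-sided extension of Gaussian concentration.

## 1 Introduction

An instrument that may affect the outcome directly remains usable if the researcher states a prior for the direct effect. Conley et al. (2012) turn such a prior into a local-to-zero (LTZ) interval for a linear coefficient. Taylor and Wulff (2026), henceforth TW, carry the method to the average partial effect (APE) and average interaction effect (AIE) of a control-function probit. Their interval draws violations from the prior, refits the model at each draw, adds normal noise with the refit's standard error, and reports percentiles.

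Its coverage is understood in two limits. When the prior shrinks at the root-$n$ rate, the refit map is effectively linear, and the interval is exact on average over a correct prior. When the prior and design are fixed, the noise disappears, and strict monotonicity of the map gives the same conclusion. An application need not be near either limit, and it has only one true violation. We therefore ask: *what does monotonicity guarantee while sampling noise still matters, at a given violation and on average?*

One might expect exactness at both ends to carry over to the middle. It does not, but a guarantee survives, and it depends on the violation only through its rank in the prior. A nominal 95% interval covers with probability at least 95% at the prior median, 90% at the quartiles and 75% at the outer deciles. Beyond the 5th and 95th percentiles nothing is guaranteed. The average of these bounds is 78.5%, and they can all be approached at once.

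**Relation to Taylor and Wulff (2026).** The two exactness results are TW's Corollary 1 and Proposition 5(a). Their formula for intermediate scales assumes a Gaussian prior and a linear map with a single slope. They give no guarantee at a fixed violation, and their Appendix C.1 names coverage for curved maps as the main open problem. We solve the worst-case form of that problem over all monotone maps. We also show that curvature is not needed for failure. It suffices that the slope of the map depends on the true violation.

**Contributions.** (i) We prove a Gaussian inequality that bounds two tail probabilities together by the amount that classical concentration allows for each (Section 3.1). (ii) We derive the sharp coverage bound at a fixed violation, and the exact worst-case coverage under correct and miscalibrated priors (Sections 3.2–3.3). (iii) We show that the AIE undercovers in a fixed probit design under a correct Gaussian prior, and that it can incur most of the worst-case loss (Section 4).

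**Related literature.** Drawing bias parameters and adding sampling noise is known in epidemiology as Monte Carlo sensitivity analysis (Greenland, 2005). Gustafson and Greenland (2009) study coverage averaged over all parameters, and Chernozhukov et al. (2025) establish prior-averaged coverage of quasi-Bayesian sets. Gustafson (2012) asks at which parameter values a credible interval fails in the noise-free limit. Our fixed-violation question adds the noise to his. Mixtures of Wald distributions also define model-averaged tail-area intervals, although with data-dependent weights (Turek and Fletcher, 2012; Kabaila et al., 2016).

The LTZ interval inverts an average of dependent one-sided $p$-values. The factor-of-two rule for such averages (Rüschendorf, 1982; Meng, 1994; Vovk and Wang, 2020) would bound its miss probability by $2\alpha/u$. Gaussian concentration, applied to each tail, would give $\alpha/u$. Only the sharp constant $\alpha/(2u)$ yields nominal coverage anywhere.

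## 2 Model and estimands

### 2.1 The probit model and its refits

The observations $O_i=(y_i,d_i,x_i,z_i)$ are i.i.d., with a scalar instrument $z_i$ and
$$
d_i=x_i'\pi_x+z_i\pi_z+v_i,\qquad \Pr(y_i=1\mid x_i,z_i,v_i)=\Phi(\eta_i),\qquad \eta_i=x_i'\beta+\delta d_i+\gamma z_i+\theta_{\rm cf}v_i .
$$
Here $x_i$ includes a constant, $\pi_z\ne0$, and $v_i$ is centered normal and independent of $(x_i,z_i)$. The coefficient $\gamma$ is the exclusion violation. We write $\varphi=\Phi'$ and $\bar\Phi=1-\Phi$.

The *refit* at an assumed violation $t$ is the probit of $y_i$ on $(x_i,d_i,\hat v_i)$ with offset $tz_i$, where $\hat v_i$ is the least-squares residual. As TW observe, moving the offset from $\gamma$ to $t$ leaves the fitted indices unchanged and shifts
$$
(\hat\beta,\hat\delta,\hat\theta_{\rm cf})\quad\text{by}\quad(\hat\pi_x,-1,1)\,(t-\gamma)/\hat\pi_z. \tag{1}
$$

An *effect* is a smooth functional $\theta(\gamma)=\mathbb E[q(O_i,\vartheta,\pi,\gamma)]$, with $\vartheta$ the second-stage coefficients. The APE has $q=\delta\varphi(\eta_i)$, and the AIE is defined in Section 4. The refit at $t$ gives an estimate $\hat\theta(t)$ and a standard error $\hat\sigma(t)$. Its pseudo-true value under the violation $\gamma$ is the *refit map* $m(t;\gamma)$, and $m(\gamma;\gamma)=\theta(\gamma)$. We call the map monotone if $t\mapsto m(t;\gamma)$ is monotone for each $\gamma$.

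### 2.2 The interval

Fix $\alpha\in(0,1/2)$ and a stated prior $F$. Draw $t_j\sim F$ and $\epsilon_j\sim N(0,1)$ independently, $j=1,\dots,B$. The interval $\mathrm{LTZ}_n$ runs between the $\alpha/2$ and $1-\alpha/2$ empirical quantiles of $\hat\theta(t_j)+\hat\sigma(t_j)\epsilon_j$. For the target $\theta=\theta(\gamma)$, put
$$
T_n(t)=\frac{\hat\theta(t)-\theta}{\hat\sigma(t)},\qquad P_n=\int\Phi\{T_n(t)\}\,dF(t).
$$
As $B\to\infty$, the fraction of draws above $\theta$ is $P_n+o_p(1)$. Up to that error, the interval covers when
$$
\alpha/2\le P_n\le1-\alpha/2. \tag{2}
$$

### 2.3 Conditions

The design, effect, violation and prior may all change with $n$, and we suppress this in the notation. Local, fixed and intermediate prior scales are thus treated together.

**Assumption 1 (Regular refits).** The priors are tight and $B\to\infty$. For every bounded sequence $t_n$ in their supports,
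$$
T_n(t_n)=\Delta_n(t_n)\{1+o_p(1)\}+n^{-1/2}\sum_i\ell_{n,t_n}(O_i)+o_p(1).
$$
The drift is $\Delta_n(t)=\sqrt n\,\{m(t;\gamma)-\theta\}/\sqrt{V_n(t)}$ for nonrandom $V_n(t)>0$. The variables $\ell_{n,t_n}(O_i)$ have mean zero, unit variance and uniformly integrable squares.

This is the influence expansion at counterfactual offsets in TW's Section 3.3, with their population-target standard error. It restricts neither the shape of the map nor the correlation between refits. It also holds for their sample target and its standard error, provided the standard deviation of the difference between the unit-level effects at $t$ and $\gamma$ is $o\{\sqrt{V_n(t)}\,(1+|\Delta_n(t)|)\}$. In the examples behind Propositions 3(b) and 4, the two targets coincide and the two standard errors are equivalent.

**Definition 1 (Depth).** The depth of the target and the depth of the violation are
$$
u_n=\min\{F(\Delta_n\le0),\,F(\Delta_n\ge0),\,\tfrac12\},\qquad 
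u_F(\gamma)=\min\{F(-\infty,\gamma],\,F[\gamma,\infty),\,\tfrac12\}.
$$

A monotone map has $u_n\ge u_F(\gamma)$.

## 3 Coverage under plausible exogeneity

### 3.1 A two-sided Gaussian inequality

Split the refits into those biased upward and those biased downward. The first group keeps the interval from lying below the target, and the second keeps it from lying above. The next result bounds the two failure probabilities jointly.

**Proposition 1 (Two-sided concentration).** *Let $W\sim N(0,I_k)$. Let $h_1,h_2:\mathbb R^k\to\mathbb R$ be 1-Lipschitz, with $\Pr\{h_1(W)\ge0\}\ge\frac12$ and $\Pr\{h_2(W)\le0\}\ge\frac12$. Put $S=\Phi(h_1)+\Phi(h_2)$. Then, for $0<a<\frac12$,*
$$
\Pr\{S(W)\le a\}+\Pr\{S(W)\ge2-a\}\le a. \tag{3}
$$

Concentration about the median bounds each term by $a$. Inequality (3) gives the same bound for their sum. Equality holds for $h_1=w_1$, $h_2=w_1-c$ and every $c\ge0$. The proof (Appendix A.1) reduces the two median conditions to one, localizes to a line, and treats the line directly.

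### 3.2 Coverage at a fixed violation

Define
$$
\psi(u)=\begin{cases}1-\dfrac{\alpha}{2u},&\alpha<u\le\frac12,\\[4pt]0,&0\le u\le\alpha.\end{cases}
$$

**Proposition 2 (Coverage by depth).** *Under Assumption 1, if $\liminf_n u_n\ge u$, then*
$$
\liminf_{n\to\infty}\Pr\{\theta\in\mathrm{LTZ}_n\}\ge\psi(u).
$$

The probability is over sampling and simulation only, so the prior need not be correct. The proof (Appendix A.2) uses nothing about the probit beyond Assumption 1. It also allows $\theta$ to be any nonrandom number. In particular, the interval covers every prior median of $m(\cdot\,;\gamma)$ at the nominal level, whether or not the map is monotone.

**Corollary 1 (Frequentist coverage).** *Let Assumption 1 hold and the map be monotone. If the violation lies between the $u$ and $1-u$ quantiles of $F$, with $\alpha<u\le\frac12$, asymptotic coverage is at least $1-\alpha/(2u)$. In particular, a prior with median zero gives coverage of at least $1-\alpha$ when the instrument is valid.*

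The ordinary APE attains this bound. Let $F$ put mass $u$ at the true violation and the rest above it. In a fixed design with a strictly decreasing map, $P_n$ converges in law to $u\Phi(Z)$ with $Z\sim N(0,1)$. By (2), coverage tends to $1-\alpha/(2u)$.

### 3.3 Prior-averaged coverage: the floor

Now let the violation be drawn from a law $G$, which may differ from $F$. Define
$$
\underline\kappa(F,G)=\int\psi\{u_F(\gamma)\}\,dG(\gamma).
$$

**Proposition 3 (Exact worst case).** *Let $G$ be continuous. Let $F$ have a density that is positive on an interval and zero elsewhere.*

*(a) (Guarantee at every scale.) Rescale $F$ and $G$ by a common bounded factor $\sigma_n>0$. Suppose that the map is monotone and that Assumption 1 holds given almost every draw from $G$. Then the lower limit of the averaged coverage is at least $\underline\kappa(F,G)$.*

*(b) (Sharpness.) For each $\varepsilon>0$ there are a probit design and a sequence of smooth effects, with strictly increasing maps, that satisfy these conditions at $\sigma_n=1$ and whose averaged coverage has upper limit at most $\underline\kappa(F,G)+\varepsilon$.*

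*(c) (Correct prior.) Whatever the shape of $F$,*
$$
\underline\kappa(F,F)=1-2\alpha-\alpha\log\frac1{2\alpha}. \tag{4}
$$

The proof is in Appendix A.3. The worst map is nearly flat from the true violation out to the nearer tail of the prior, and steep on the other side. Only a mass $u$ of the draws then lands near the target. The interval cuts a mass $\alpha/2$ from those draws alone, so it misses with probability $\alpha/(2u)$. Integrating over $u$ produces the logarithm. Thus the true error rate is not bounded by any fixed multiple of $\alpha$.

Part (a) also covers the units error studied by TW. There a Gaussian prior is too narrow by the factor $c=\sqrt{1-\rho^2}$, with $\rho$ the endogeneity correlation. Table 1 compares their noise-free plateau with the floor.

**Table 1. The plateau and the floor at nominal level 0.95**

| Calibration | $c$ | Plateau $2\Phi(c\,z_{0.975})-1$ | Floor $\underline\kappa$ |
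|---|---|---|---|
| Correct | 1 | 0.950 | 0.785 |
| Wrong units, $\rho=0.3$ | 0.954 | 0.938 | 0.768 |
| Wrong units, $\rho=0.6$ | 0.8 | 0.883 | 0.698 |
| Wrong units, $\rho=0.8$ | 0.6 | 0.760 | 0.574 |

*Notes:* $F=N(0,c^2)$, $G=N(0,1)$ and $z_p=\Phi^{-1}(p)$. The last three floors are evaluated by quadrature.

**Remark 1 (Common noise).** Consider the Gaussian experiment $T(t)=Z+\Delta(t)$, in which all refits share one error. There the miss bound $\alpha/(2u)$ holds for every $u>0$ (Appendix A.2). The floor under a correct prior rises to
$$
1-\alpha-\alpha\log(1/\alpha), \tag{5}
$$
which is 0.800 at $\alpha=0.05$.

## 4 Interaction effects

### 4.1 Undercoverage with an affine map

The effects in Proposition 3(b) are constructed for the purpose. We now show that most of the loss can occur for a standard estimand. Let $x_i=(1,r_i)'$, with $r_i$ a moderator, and add $\delta_{dr}d_ir_i$ to the fitted index. The AIE has
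$$
q=\varphi(\eta_i)\{\delta_{dr}-\eta_i(\delta+\delta_{dr}r_i)(\beta_r+\delta_{dr}d_i)\}.
$$
Take $r_i,v_i,z_i$ independent, with $r_i$ and $v_i$ standard normal, and
$$
d_i=z_i+v_i,\qquad\eta_i=\beta_rr_i+\gamma z_i+\theta_{\rm cf}v_i. \tag{6}
$$
The true AIE is zero, and (1) gives
$$
m(t;\gamma)=\beta_rK(\gamma)(t-\gamma),\qquad K(\gamma)=\mathbb E[\eta_i\varphi(\eta_i)]. \tag{7}
$$
The map is affine in $t$, but its slope depends on the true violation.

**Proposition 4 (The AIE under a correct prior).** *Consider model (6), with the violation drawn from the stated prior.*

*(a) (Fixed design, Gaussian prior.) Let $\beta_r=\theta_{\rm cf}=1$ and $z_i\sim N(1,1)$, and let the prior be $N(0,\sigma^2n^{-1/2})$. Coverage converges to*
$$
\kappa(\lambda)=\Pr\big\{|Z-\lambda g^2|\le z_{1-\alpha/2}\sqrt{1+\lambda^2g^2}\big\}.
$$
*Here $Z$ and $g$ are independent standard normals, and $\lambda$ is a positive multiple of $\sigma^2$. Both $\kappa(0)$ and $\kappa(\infty)$ equal $1-\alpha$, but as $\lambda\to0$,*
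$$
\kappa(\lambda)=1-\alpha-2z_{1-\alpha/2}\,\varphi(z_{1-\alpha/2})\,\lambda^2+O(\lambda^4).
$$

*(b) (Approaching the common-noise floor.) For each $\varepsilon>0$ there are a fixed, finitely supported prior and a sequence of designs (6) along which the maps are strictly increasing and coverage converges to within $\varepsilon$ of (5).*

The proof is in Appendix A.4. At $\alpha=0.05$, quadrature gives $\kappa(1)=0.917$. Part (a) therefore exhibits a dip between the two exact limits in a single design. Part (b) uses a weak moderator, a slightly asymmetric instrument and a prior spread over many scales. A check that the refit curve is straight would detect neither case.

### 4.2 Recommendation

First, report what the interval guarantees without averaging. With a monotone map, a 95% LTZ interval is an asymptotic 90% confidence interval for every violation in the prior's interquartile range.

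Second, if 95% prior-averaged coverage is required under monotonicity alone, (4) shows that nominal level 99.2% suffices. In the linear Gaussian case this lengthens the interval by 35%.

Third, the prior-weighted union of Conley et al. (2012) can be cheaper, provided its weights are fixed in advance. For continuous $F$, use the critical value $\{2\log(1/\alpha)-\Phi^{-1}(F(t))^2\}^{1/2}$ at each $t$ where it is real. The union covers whenever an asymptotically $\chi^2_2$ variable is at most $2\log(1/\alpha)$, so it is valid for any map. In the linear Gaussian case it is 25% longer than the 95% LTZ interval.

## 5 Conclusion

Monotonicity makes the LTZ interval exact once the noise is negligible. Before that point it guarantees $\psi(u)$ at a violation of depth $u$, and (4) on average, and neither bound can be improved. These are asymptotic worst cases under regular estimation. They do not cover weak instruments, and a particular design may do much better. The interaction examples show where care is needed: when the sensitivity of an effect varies widely, in relative terms, across plausible violations.

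## References

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123:259–281.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214:547–563.

Chernozhukov, V., Hansen, C. B., Kong, L., and Wang, W. (2025). Plausible GMM: a quasi-Bayesian approach. arXiv:2507.00555.

Conley, T. G., Hansen, C. B., and Rossi, P. E. (2012). Plausibly exogenous. *Review of Economics and Statistics*, 94:260–272.

Greenland, S. (2005). Multiple-bias modelling for analysis of observational data. *Journal of the Royal Statistical Society A*, 168:267–306.

Gustafson, P. (2012). On the behaviour of Bayesian credible intervals in partially identified models. *Electronic Journal of Statistics*, 6:2107–2124.

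Gustafson, P. and Greenland, S. (2009). Interval estimation for messy observational data. *Statistical Science*, 24:328–342.

Kabaila, P., Welsh, A. H., and Abeysekera, W. (2016). Model-averaged confidence intervals. *Scandinavian Journal of Statistics*, 43:35–48.

Klartag, B. (2017). Needle decompositions in Riemannian geometry. *Memoirs of the American Mathematical Society*, 249(1180). arXiv:1408.6322.

Meng, X.-L. (1994). Posterior predictive $p$-values. *Annals of Statistics*, 22:1142–1160.

Rüschendorf, L. (1982). Random variables with maximum sums. *Advances in Applied Probability*, 14:623–632.

Sudakov, V. N. and Tsirel'son, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics*, 9:9–18.

Taylor, L. and Wulff, J. N. (2026). Plausibly exogenous instruments in probit models: sensitivity bounds for average partial and interaction effects. arXiv:2611.23438.

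Turek, D. and Fletcher, D. (2012). Model-averaged Wald confidence intervals. *Computational Statistics & Data Analysis*, 56:2809–2815.

Vovk, V. and Wang, R. (2020). Combining $p$-values via averaging. *Biometrika*, 107:791–808.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Let $\mu$ be standard Gaussian measure. We use two published results.

*Isoperimetry* (Borell, 1975; Sudakov and Tsirel'son, 1978). The open $r$-neighborhood of a Borel set of measure $s$ has measure at least $\Phi\{\Phi^{-1}(s)+r\}$.

*Localization* (Klartag, 2017, Theorem 1.2 of the arXiv version, for Gaussian space). Let $k\ge2$, and let $f$ be bounded and measurable with $\int f\,d\mu=0$. Then $\mu=\int\mu_I\,d\nu(I)$, where almost every $\mu_I$ satisfies $\int f\,d\mu_I=0$ and is of one of two kinds. Either it is carried by a point, or it is carried by an open interval of a line and has density $e^{-U}$ in arc length, with $U$ smooth and $U''\ge1$.

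Replacing $(h_1,h_2)$ by their maximum and minimum preserves $S$ and the hypotheses. So assume $h_1\ge h_2$. Since $\mu$ has no atoms, there is a Borel set $C$ with
$$
\{h_2>0\}\subset C\subset\{h_1\ge0\},\qquad\mu(C)=\tfrac12 .
$$
Let $D$ be its complement. Define the closed sets $L=\{S\le a\}$, $H=\{S\ge2-a\}$ and $E=L\cup H$. We must show that $\mu(E)\le a$.

If $w\in L$ and $w'\in C$, then $a\ge\Phi\{h_1(w)\}\ge\bar\Phi(|w-w'|)$. Hence $L$ is at distance at least $r=\Phi^{-1}(1-a)>0$ from $C$, and $L\subset D$. The substitution $(h_1,h_2,C)\mapsto(-h_2,-h_1,D)$ preserves the setting and exchanges $L$ and $H$. In particular, $H\subset C$.

Steps 1–3 treat $k=1$.

**Step 1: boundary points.** We claim that for $b\in\partial C$,
$$
\bar\Phi\{\operatorname{dist}(b,L)\}+\bar\Phi\{\operatorname{dist}(b,H)\}\le a. \tag{A.1}
$$
If $L$ or $H$ is empty, this follows from the distance bound above and its mirror image.

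For real $p,p'$ with $p+p'>0$, put
$$
f(y)=\varphi(p)\Phi(y-p)+\varphi(p')\Phi(-y-p').
$$
Comparing the exponents of its two terms shows that $f'(y)$ has the sign of $y-(p-p')$. Let $y_1\ge0\ge y_2$. Then one of $f(y_1),f(y_2)$ is at least $f(0)$, and the other is at least the minimum $f(p-p')$. Therefore
$$
f(y_1)+f(y_2)\ge f(0)+f(p-p')=\{\varphi(p)+\varphi(p')\}\{\bar\Phi(p)+\bar\Phi(p')\}. \tag{A.2}
$$

Now let $p,p'$ be the two distances in (A.1), and let $y_j=h_j(b)$. By continuity, $y_1\ge0\ge y_2$. The Lipschitz property gives
$$
\Phi(y_1-p)+\Phi(y_2-p)\le a,\qquad\Phi(-y_1-p')+\Phi(-y_2-p')\le a .
$$
So the left side of (A.2) is at most $\{\varphi(p)+\varphi(p')\}a$, which proves (A.1).

**Step 2: half-lines.** Define the signed measure
$$
\Lambda(A)=\mu(A\cap D)-\mu(A\cap E)-(1-2a)\mu(A\cap C).
$$
Then $\Lambda(\mathbb R)=a-\mu(E)$. We claim that $\Lambda([w,\infty))\ge0$ whenever $w\in L$ and $w\ge0$.

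This is clear if $C$ misses $[w,\infty)$. Otherwise set
$$
b=\inf(C\cap[w,\infty)),\quad w_0=\max(L\cap[w,b]),\quad p=b-w_0,\quad p'=\operatorname{dist}(b,H).
$$
Then $b\in\partial C$ and $(w_0,b)\subset D\setminus L$. Within $[w,\infty)$, the set $C$ lies in $[w_0,\infty)$ and the set $H$ lies in $[w_0+p',\infty)$. Log-concavity gives $\bar\Phi(w_0+y)\le2\bar\Phi(w_0)\bar\Phi(y)$ for $y\ge0$. Using (A.1),
$$
\begin{aligned}
\Lambda([w,\infty))&\ge\{\bar\Phi(w_0)-\bar\Phi(w_0+p)\}-\bar\Phi(w_0+p')-(1-2a)\bar\Phi(w_0)\\
&\ge2\bar\Phi(w_0)\{a-\bar\Phi(p)-\bar\Phi(p')\}\ge0 .
\end{aligned}
$$
By reflection, $\Lambda((-\infty,w])\ge0$ whenever $w\in L$ and $w\le0$.

**Step 3: the central gap.** Let $-l\le0\le l'$ be the points of $E$ nearest to zero on each side, taken to be infinite if there is none. Then $J=(-l,l')$ misses $E$. It is empty if $0\in E$.

*Case 1: all finite endpoints of $J$ lie in $L$, or all lie in $H$.* By symmetry, assume they lie in $L$. Let $s=\mu(J\cap C)\le\frac12$. The open $r$-neighborhood of $J\cap C$ lies in $J$. The function $s\mapsto\Phi\{\Phi^{-1}(s)+r\}$ is concave, vanishes at $0$ and equals $1-a$ at $\frac12$. Isoperimetry therefore gives $\mu(J)\ge2(1-a)s$, which says $\Lambda(J)\ge0$. With Step 2, $\Lambda(\mathbb R)\ge0$, as required.

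*Case 2: one endpoint lies in $L$ and the other in $H$.* By symmetry and reflection, assume $-l\in L$, $l'\in H$ and $0<l\le l'$. Put
$$
\Psi(w)=\bar\Phi(l+w)+\bar\Phi(l'-w).
$$
By (A.1), $\Psi(b)\le a$ for every $b\in\partial C\cap[-l,l']$. Since $\mu(E)\le\Psi(0)$, we may assume $\Psi(0)>a$.

The function $\Psi$ is nonincreasing on $[-l,0]$, so that interval contains no point of $\partial C$. Hence $b=\inf(C\cap[0,\infty))$ lies in $\partial C\cap(0,l']$, and $[-l,b)\subset D$. Step 2 and $\mu(D)=\frac12$ give
$$
\mu(E\cap(-\infty,-l])\le\mu(D\cap(-\infty,-l])\le\tfrac12-\mu((-l,b))=\bar\Phi(l)-\mu((0,b))\le\bar\Phi(l+b).
$$
Also $\mu(E\cap[l',\infty))\le\bar\Phi(l'-b)$. Adding these gives $\mu(E)\le\Psi(b)\le a$.

**Step 4: higher dimensions.** Apply localization to $\mathbf 1_C-\frac12$. This function has no zeros, so the components carried by points have no mass. Every other component, once normalized, gives $C$ mass $\frac12$. It therefore satisfies both median conditions.

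Each such component is a 1-Lipschitz image of $N(0,1)$. This is the one-dimensional case of Caffarelli (2000), and the argument is short. Let $e^{-U}$ be the normalized density and $M$ its distribution function. Fix $s$, and put $c=U'(s)$ and $w=\Phi^{-1}\{M(s)\}$. From $U(s+y)\ge U(s)+cy+y^2/2$,
$$
\Phi(w)\le e^{-U(s)}\Phi(c)/\varphi(c),\qquad\Phi(-w)\le e^{-U(s)}\Phi(-c)/\varphi(c).
$$
The ratio $\Phi/\varphi$ is increasing. Using the first inequality if $c\le w$ and the second otherwise gives $\varphi(w)\le e^{-U(s)}$. Thus $M^{-1}\circ\Phi$ is 1-Lipschitz.

Compose $h_1$ and $h_2$ with this map and apply the case $k=1$. This gives $\mu_I(E)\le a\,\mu_I(\mathbb R^k)$, and integrating over $I$ proves (3). ∎

### A.2 Proof of Proposition 2

**A finite Gaussian experiment.** For unit vectors $e_j$ and real numbers $\Delta_j$, let
$$
h(w)=\Phi^{-1}\Big\{N^{-1}\sum_{j=1}^N\Phi(e_j'w+\Delta_j)\Big\}.
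$$
The function $I=\varphi\circ\Phi^{-1}$ is concave, since $I''=-1/I$. With $p_j=\Phi(e_j'w+\Delta_j)$,
$$
\|\nabla h(w)\|\le\frac{N^{-1}\sum_jI(p_j)}{I(N^{-1}\sum_jp_j)}\le1 .
$$
Gradient bounds of this kind appear in Bakry and Ledoux (1996). If all $\Delta_j\ge0$, then $h(w)+h(-w)\ge0$, so $\Pr\{h(W)\ge0\}\ge\frac12$. The reverse holds if all $\Delta_j\le0$. Hence (3) applies to
$$
S=N^{-1}\sum_{j=1}^{2N}\Phi(e_j'W+\Delta_j) \tag{A.3}
$$
when the first $N$ drifts are nonnegative and the others are nonpositive. It remains true with infinite drifts. To see this, truncate the drifts, apply (3) at a level $a'\in(a,\frac12)$, use Fatou's lemma, and let $a'\downarrow a$.

**Splitting the prior.** Since $\psi$ is left-continuous, we may assume $u_n\ge u>\alpha$ for all $n$. By dividing the mass of $\{\Delta_n=0\}$ suitably, write
$$
F=\omega F^++(1-\omega)F^-,\qquad u\le\omega\le1-u,
$$
with probability measures $F^\pm$ carried by $\{\pm\Delta_n\ge0\}$. These are tight, because $F^\pm\le F/u$. Put $S_n=\int\Phi(T_n)\,d(F^++F^-)$. Then
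$$
P_n\ge uS_n,\qquad1-P_n\ge u(2-S_n).
$$
Let $a_0=\alpha/(2u)$, and fix $\varepsilon>0$ with $a=a_0+2\varepsilon<\frac12$. By (2), outside an event of vanishing probability, a miss implies $\min(S_n,2-S_n)\le a_0+\varepsilon$.

**Passing to the limit.** Draw $N$ offsets from each of $F^+$ and $F^-$, independently of the data, and let $S_{nN}=N^{-1}\sum_{j=1}^{2N}\Phi\{T_n(t_j)\}$. Given the data, it has mean $S_n$ and variance at most $1/(2N)$. Thus
$$
\Pr(\text{miss})\le\Pr\{\min(S_{nN},2-S_{nN})\le a\}+\frac1{2N\varepsilon^2}+o(1).
$$
By tightness, all $2N$ offsets lie in a fixed bounded set with probability at least $1-\varepsilon$.

Take any deterministic sequence of offset vectors in that set, lying in the prior supports and with drifts of the required signs. Every subsequence has a further subsequence along which the drifts converge in $[-\infty,\infty]$ and the correlations of the $\ell_{n,t_j}$ converge. Along it, Assumption 1 and the Lindeberg theorem show that $S_{nN}$ converges in law to a variable of the form (A.3). By the portmanteau theorem, the first probability on the right has upper limit at most $a$, uniformly over such offset vectors. Therefore
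$$
\limsup_n\Pr(\text{miss})\le a_0+3\varepsilon+\frac1{2N\varepsilon^2}.
$$
Let $N\to\infty$ and then $\varepsilon\to0$. Corollary 1 follows from $u_n\ge u_F(\gamma)$. ∎

*On Remark 1.* Let $P(w)=\int\Phi(w+\Delta)\,dF$. Define $p,p'$ by $P(-p)=1-P(p')=\alpha/2$. Then $p+p'>0$, and the miss probability is $\bar\Phi(p)+\bar\Phi(p')$. The function $f\ge0$ of Step 1 satisfies
$$
\{\varphi(p)+\varphi(p')\}\frac\alpha2=\int f(\Delta)\,dF\ge u\int f(\Delta)\,d(F^++F^-).
$$
By (A.2), the miss probability is at most $\alpha/(2u)$. Finally, $2\int_0^{1/2}\{1-\alpha/(2u)\}_+\,du$ equals (5). ∎

### A.3 Proof of Proposition 3

*(a)* A common rescaling leaves the depth of the violation unchanged. Apply Proposition 2 given the draw, and then Fatou's lemma.

*(b)* Let $x_i=(1,x_{1i},x_{2i})'$, with $x_{1i},x_{2i},z_i,v_i$ independent standard normals. Let $d_i=z_i+v_i$ and $\eta_i=\gamma z_i$. At offset $t$, define the reduced-form coefficients
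$$
R_1=\beta_1+\delta\pi_1,\qquad R_2=\beta_2+\delta\pi_2,\qquad R_3=t+\delta\pi_z .
$$
By (1), their estimate $\hat R$ does not depend on $t$. It consists of the coefficients on $(x_{1i},x_{2i},z_i)$ in the probit of $y_i$ on $(x_i,z_i,\hat v_i)$. It is asymptotically linear about $(0,0,\gamma)$, with nonsingular covariance.

Take smooth functions $\chi,\tau:\mathbb R\to[0,1]$ that equal the indicators of $\{F(\gamma)<\frac12\}$ and $\{u_F(\gamma)<\alpha\}$, respectively, outside a closed set of $G$-measure at most $\varepsilon/2$. This is possible because the indicators jump at only three points in total. For a constant $N$, define the effect by the twice continuously differentiable function
$$
\begin{aligned}
Q_n(R,t)={}&R_1\cos\{N\tau(R_3)t\}+R_2\sin\{N\tau(R_3)t\}\\
&+\chi(R_3)(t-R_3)_+^3-\{1-\chi(R_3)\}(R_3-t)_+^3+(t-R_3)/n .
\end{aligned}
$$
The map $m(t;\gamma)=Q_n\{(0,0,\gamma),t\}$ is strictly increasing in $t$, and $\theta(\gamma)=0$. The gradients in $R$ are locally equicontinuous in $(R,t)$ and have norm at least one. The delta method therefore gives Assumption 1.

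Fix $\gamma$ outside the exceptional set, with $u=F(\gamma)<\frac12$. The case $F(\gamma)>\frac12$ is symmetric. For $t>\gamma$, $T_n(t)\to\infty$ in probability. For $t<\gamma$, only the first line of $Q_n$ matters asymptotically.

Let $(\xi_1,\xi_2)$ be the limit in law of $\sqrt n(\hat R_1,\hat R_2)$. Let $Z(\omega)$ be $\xi_1\cos\omega+\xi_2\sin\omega$ divided by its standard deviation. By bounded convergence in $t$,
$$
1-P_n\xrightarrow{d}Y=\int_{-\infty}^\gamma\Phi\{-Z(N\tau(\gamma)t)\}\,dF(t).
$$
By (2), the upper limit of coverage given $\gamma$ is at most $\Pr(Y\ge\alpha/2)$.

If $u>\alpha$, then $\tau(\gamma)=0$ and $Y$ is uniform on $(0,u)$. The probability is $\psi(u)$.

If $u<\alpha$, then $\tau(\gamma)=1$. A half turn changes the sign of $Z(\omega)$, so the continuous periodic function $\Phi\{-Z(\omega)\}$ has mean $\frac12$. By the Riemann–Lebesgue lemma, $Y\to u/2<\alpha/2$ as $N\to\infty$, for every $(\xi_1,\xi_2)$. The probability tends to $0=\psi(u)$.

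Integrate over $G$ and take $N$ large. Dominated convergence gives the claim.

*(c)* Under $F$, the depth $u_F(\gamma)$ is uniform on $(0,\frac12)$. Hence $\underline\kappa(F,F)=2\int_\alpha^{1/2}\{1-\alpha/(2u)\}\,du$, which is (4). ∎

### A.4 Proof of Proposition 4

**A common expansion.** Let hats denote the fit at the true offset, and put $s=(t-\gamma)/\hat\pi_z$. The shift (1) leaves $\hat\delta_{dr}$ unchanged, so
$$
\hat\theta(t)=\frac1n\sum_i\varphi(\hat\eta_i)\Big\{\hat\delta_{dr}-\hat\eta_i(\hat\delta-s+\hat\delta_{dr}r_i)(\hat\beta_r+\hat\pi_rs+\hat\delta_{dr}d_i)\Big\}. \tag{A.4}
$$
In both parts this fit is correctly specified. Its regressors have bounded moments of every order, and its information matrix has a nonsingular limit. The usual two-step expansion therefore holds along the sequence. Write $\sqrt n\,\hat\delta_{dr}=\varsigma Z_n$, where $\varsigma>0$ and $Z_n\xrightarrow{d}N(0,1)$.

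In both parts, $K(\gamma)$ and $\beta_r(t-\gamma)$ will be $O(n^{-1/4})$. At the true parameters, the summand in (A.4) is $\beta_r(t-\gamma)\eta_i\varphi(\eta_i)$, whose variance vanishes. The derivative of its expectation in $\delta_{dr}$ is
$$
\mathbb E\big[\varphi(\eta_i)-\eta_i\varphi(\eta_i)\{\beta_rr_i-(t-\gamma)d_i\}\big].
$$
Call its limit $M$, which is shown below to be positive. Every term in the other partial derivatives carries a factor $K(\gamma)$ or $\beta_r(t-\gamma)$, and so vanishes. Hence $\sqrt n\,\hat\sigma(t)\xrightarrow{p}\varsigma M$, and by (7),
$$
T_n(t)=Z_n+\frac{\sqrt n\,\beta_rK(\gamma)(t-\gamma)}{\varsigma M}+o_p(1). \tag{A.5}
$$

*(a)* Here $\eta_i\sim N(\gamma,2+\gamma^2)$, so
$$
K(\gamma)=\gamma\,(3+\gamma^2)^{-3/2}\,\varphi\big(\gamma/\sqrt{3+\gamma^2}\big).
$$
Write $\gamma=\sigma n^{-1/4}g$ and $t=\sigma n^{-1/4}g'$. Then $M=2\cdot3^{-3/2}\varphi(0)$, and the drift in (A.5) tends to $\lambda g(g'-g)$, where $\lambda=\sigma^2/(2\varsigma)$. Integrating over $g'\sim N(0,1)$ gives
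$$
P_n\xrightarrow{d}\Phi\Big(\frac{Z-\lambda g^2}{\sqrt{1+\lambda^2g^2}}\Big).
$$
With (2), this yields $\kappa(\lambda)$. The coverage event becomes $|Z|\le z_{1-\alpha/2}$ at $\lambda=0$, and $|g|\le z_{1-\alpha/2}$ as $\lambda\to\infty$.

For the expansion, write $z_*=z_{1-\alpha/2}$. The miss probability is a smooth, even function of $\lambda$:
$$
\mathbb E\sum_\pm\Phi\big(\pm\lambda g^2-z_*\sqrt{1+\lambda^2g^2}\big)=\alpha+z_*\varphi(z_*)\,\lambda^2\,\mathbb E(g^4-g^2)+O(\lambda^4).
$$
Since $\mathbb E(g^4-g^2)=2$, the claim follows.

*(b)* Let $\theta_{\rm cf}=0$ and $\beta_r=n^{-1/4}$. For large $n$, give $z_i$ the density $\varphi(z)\{1+n^{-1/4}\zeta(z)\}$, with $\zeta$ bounded and odd. For $\gamma,t\in(0,1)$,
$$
M=\frac{\varphi(0)(1+\gamma t)}{(1+\gamma^2)^{3/2}},\qquad n^{1/4}K(\gamma)\to\gamma\int z\varphi(\gamma z)\,\zeta(z)\varphi(z)\,dz .
$$
Thus (A.5) becomes
$$
T_n(t)=Z_n+\varrho(\gamma)\,\frac{t-\gamma}{1+\gamma t}+o_p(1),
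$$
where $\varrho(\gamma)$ is the last integral times a positive factor that does not depend on $\zeta$.

For $0<\gamma_1<\dots<\gamma_J<1$, the functions $z\varphi(\gamma_jz)$ are bounded, odd and linearly independent, so their Gram matrix is nonsingular. Taking $\zeta$ in their span, we can prescribe $\varrho(\gamma_1),\dots,\varrho(\gamma_J)$ freely.

Let $J$ be even and $N\ge2$. Give the prior mass $1/J$ at each $\gamma_j$, with gaps $\gamma_{j+1}-\gamma_j$ proportional to $N^{2\min(j,J-j)}$. Choose
$$
\varrho(\gamma_j)=\frac N{\gamma_{j+1}-\gamma_j}\quad(j\le J/2),\qquad\varrho(\gamma_j)=\frac N{\gamma_j-\gamma_{j-1}}\quad(j>J/2).
$$
These values are positive, so the maps are strictly increasing for large $n$. The limit of $P_n$ is a strictly increasing function of $Z$, so coverage converges.

Suppose the truth is $\gamma_j$ with $j\le J/2$. The drift at $\gamma_i$ has absolute value at most $2/N$ for $i\le j$, and is at least $N/2$ for $i>j$. As $N\to\infty$, the limit of $1-P_n$ therefore tends to $(j/J)\Phi(-Z)$. The limiting coverage tends to $\{1-\alpha J/(2j)\}_+$. The upper half is symmetric, so the averaged limiting coverage tends to
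$$
\frac2J\sum_{j=1}^{J/2}\Big(1-\frac{\alpha J}{2j}\Big)_+ .
$$
This is a Riemann sum for (5). Choose $J$ large, and then $N$. ∎
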